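# Identifying Linear Systems Using Uniform Hessian Sketches: Gaussian Rates Without Logarithmic Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cheapest way to sketch the least-squares problem for the Markov parameters of a linear system is to keep $s$ of its $N$ rows at random. With $d$ unknowns per output, the standard guarantee requires $s\gtrsim d\log d$. Yet the distributed iterative Hessian sketch works in experiments with $s$ between $2d$ and $4d$. We explain why. For every fixed matrix, a uniformly sampled Hessian obeys the spectral bounds of a random orthogonal sketch, once $d/N$ is replaced by the largest leverage of a group of logarithmically many rows. When all such groups have nearly equal leverage, the average of $r$ inverse Hessians obeys the bounds of one sketch with $d+r(s-d)$ rows. The block Toeplitz matrix of a single trajectory has this property, which gives explicit geometric rates for any $s\ge(1+\epsilon)d$. The results also exclude outlying eigenvalues for random subsets of equiangular tight frames.

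## 1 Introduction

Wang and Anderson (2021) proposed the distributed iterative Hessian sketch (DIHS) for large identification problems. Their analysis covers sketches that mix the rows of the data matrix. Their experiments also include the uniform sketch, which only selects rows, and they report that it converges faster in running time than a sparse mixing sketch.

We ask whether anything is lost by not mixing. *On data from one trajectory, does the uniform sketch converge as fast per iteration as a Gaussian sketch of the same size, constants included?* We show that it does, provided no row is drawn too many times.

### 1.1 Problem Setting

**Notation:** We write $|v|$ for the Euclidean norm, $\|Z\|$ for the spectral norm, and $Z_J$ for the principal submatrix indexed by $J$. After this subsection, $c$ and $C$ denote positive constants that may change between lines.

Consider a stable system with $m$ inputs,

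$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,$$

observed up to time $\bar N=N+T-1$. Put $d=mT$ and $\bar u_t=(u_t^\top,\dots,u_{t-T+1}^\top)^\top$. Let $U\in\mathbb R^{N\times d}$ and $Y$ have rows $\bar u_t^\top$ and $y_t^\top$ for $T\le t\le\bar N$. The Markov parameters $G=[D\ \ CB\ \cdots\ CA^{T-2}B]$ are estimated by the transpose of

$$X^{\rm LS}=\arg\min_X\|Y-UX\|_F^2$$

(Oymak and Ozay, 2019). In DIHS, each of $r$ workers forms an approximation $\hat H_i$ of $H=U^\top U$, and the iterate is updated with the exact gradient:

$$X_{t+1}=X_t-\frac\alpha r\sum_{i=1}^r\hat H_i^{-1}U^\top(UX_t-Y).\tag{1}$$

Errors are measured in $\|X\|_U=\|UX\|_F$.

### 1.2 Motivation

Even when all rows have equal leverage, uniform sampling may need $d\log d$ rows. If $U$ consists of many stacked identity matrices, the sample must collect all $d$ coordinates. The experiments of Wang and Anderson use $s\le4d$, so equal leverage cannot explain them. Nor can we appeal to independence of the rows, because every input appears in up to $T$ of them. We need a property of a fixed matrix that rules out coupon collecting and is easy to check.

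### 1.3 Related work

**Distributed sketching:** The iterative Hessian sketch is due to Pilanci and Wainwright (2016). Bartan and Pilanci (2020) found the mean-square rate of its distributed Gaussian version. For uniform sampling, Wang et al. (2018) obtain the rate $O(\epsilon/\sqrt r+\epsilon^2)$ with at least $\epsilon^{-2}d\log d$ rows per worker. Dobriban and Liu (2019) showed that uniform sampling matches orthogonal sketching for rotationally invariant data. Lodhia (2021) found the limiting spectrum of harmonic means of Wishart matrices, which is our Gaussian benchmark.

**Random submatrices:** The $d\log d$ bound goes back to Rudelson (1999). Bourgain and Tzafriri (1991), and later Tropp (2008), obtained logarithm-free paving bounds for matrices with entries $O(\log^{-1-\epsilon}N)$, without sharp constants. Haikin, Zamir and Gavish (2017) observed that random subsets of deterministic frames follow the law of Wachter (1980). Magsino, Mixon and Parshall (2021) and Kunisky (2023) proved this for the empirical spectral distribution. Such a limit does not exclude outliers, and one small eigenvalue is enough to make (1) diverge.

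Sharp edges are known for independent vectors with tail bounds on all projections (Chafaï and Tikhomirov, 2018). They are also known for many structured Gaussian matrices (Bandeira, Boedihardjo and van Handel, 2023). The latter theory can be applied directly to sampled rows when the inputs are Gaussian and $N\gg T\log^3d$, but it does not cover a fixed matrix.

**Techniques:** We compute moments by compressing a multiplication operator to functions of low degree. This is a classical device (see Hora and Obata, 2007). Chebyshev polynomials are likewise standard at spectral edges (Feldheim and Sodin, 2010), and our variational bounds are in the spirit of Lehner (1999). Our contribution is to show that these compressions are controlled, with sharp constants, by small principal submatrices of the hat matrix.

### 1.4 Contribution

- We prove a non-asymptotic bound on both spectral edges of a uniform sketch of any matrix (Theorem 1).
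- We extend it to the average of inverse Hessians, uniformly in the number of workers (Theorem 2).
- We deduce rates for DIHS on one trajectory with no logarithmic oversampling, for disjoint samples and for sampling with replacement (Theorems 3 and 4).
- We show that coherence $o(1/\log d)$ excludes outliers for deterministic frames, and that $O(1/\log d)$ does not (Section 4).

## 2 Background

Let $U$ be any $N\times d$ matrix of full column rank. Put $V=UH^{-1/2}$, with rows $v_a^\top$, and let $\Pi=VV^\top$ be the hat matrix. Its diagonal entries are the leverage scores.

**Definition 1.** The *group leverages* of order $k$ are

$$\ell_k^+=\max_{1\le|J|\le k}\lambda_{\max}(\Pi_J),\qquad \ell_k^-=\min_{1\le|J|\le k}\lambda_{\min}(\Pi_J).$$

We always have $\ell_k^-\le d/N\le\ell_k^+$. By Gershgorin's theorem,

$$\ell_k^+\le\max_a\Pi_{aa}+(k-1)\max_{a\ne b}|\Pi_{ab}|.\tag{2}$$

For $\beta=\sin^2\varphi$ and $\ell=\sin^2\psi$, with angles in $[0,\pi/2]$, define

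$$\lambda_-(\beta,\ell)=\sin^2\max(\varphi-\psi,0),\qquad \lambda_+(\beta,\ell)=\sin^2\min(\varphi+\psi,\pi/2).$$

When $\ell\le\beta\le1-\ell$, these equal $\big(\sqrt{\beta(1-\ell)}\pm\sqrt{\ell(1-\beta)}\big)^2$. For $\beta=s/N$ and $\ell=d/N$ they are the edges of Wachter's law, which describes a uniformly random orthogonal sketch with $s$ rows. When $N\gg s$, the ratios $\lambda_\pm/\beta$ approach the Gaussian edges $(1\pm\sqrt{d/s})^2$.

## 3 DIHS with Uniform Sketches

Let $\beta=s/N$ and assume $r\beta\le1$. In Algorithm 1 each worker receives $s$ rows on average and keeps them throughout.

> **Algorithm 1: DIHS with disjoint uniform sketches**
>
> 1. Draw independent labels $\omega_1,\dots,\omega_N\in\{0,\dots,r\}$ with $\mathbb P(\omega_a=i)=\beta$ for $1\le i\le r$.
> 2. Worker $i$ stores the rows labelled $i$ and factors $\hat H_i=\beta^{-1}U^\top S_iU$, where $S_i=\operatorname{diag}(\mathbf 1\{\omega_a=i\})$.
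> 3. For $t=0,1,\dots$, apply (1).

Define

$$M_i=V^\top S_iV,\qquad M_*=r^2\Big(\sum_{i=1}^rM_i^{-1}\Big)^{-1}.$$

Each iteration multiplies $H^{1/2}(X_t-X^{\rm LS})$ by $I-\alpha r\beta M_*^{-1}$, so the task is to locate the spectrum of $M_*$. In the next two theorems $U$ is arbitrary and fixed. All four theorems are proved in Appendix B.

**Theorem 1.** *Let $r=1$, $\delta\in(0,1)$ and $k\ge L=\log(4d/\delta)$. Write $\lambda_\pm=\lambda_\pm(\beta,\ell_k^+)$. With probability at least $1-\delta$, the spectrum of $M_1$ lies in $[\lambda_--\epsilon,\lambda_++\epsilon]$, where*

$$\epsilon=\frac{\lambda_+-\lambda_-}{10}\Big(\frac Lk\Big)^2.$$

**Remark.** Take $k=\lceil L\rceil$. By (2), the bound $\|M_1/\beta-I\|\le\epsilon\le1$ holds with probability $1-\delta$ once

$$s\ge C\epsilon^{-2}N\Big(\max_a\Pi_{aa}+L\max_{a\ne b}|\Pi_{ab}|\Big).$$

In the matrix Chernoff bound the logarithm multiplies the diagonal of $\Pi$. Here it multiplies only the off-diagonal entries.

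For several workers, put $b(\ell)=r\beta-(r-1)\ell$.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $\delta\in(0,1)$, $L=\log(8N/\delta)$ and $k\ge CL$, and suppose $\ell_k^+\le\gamma\beta$. With probability at least $1-\delta$, every $M_i$ is invertible and*

$$\Big(1-\frac{CL}k\Big)\lambda_-\big(b(\ell_k^+),\ell_k^+\big)I\preceq M_*\preceq\Big(1+\frac{CL}k\Big)\lambda_+\big(b(\ell_k^-),\ell_k^+\big)I.$$

When $\ell_k^\pm\approx d/N$, these are the edges of a single orthogonal sketch with

$$s_*=d+r(s-d)$$

rows. Thus averaging the inverses, instead of pooling the rows, costs $d$ rows for each additional worker.

### 3.1 Convergence Analysis

We return to the trajectory matrix and consider a sequence of problems with $d\to\infty$. We assume one of the following.

- **(i)** The input coordinates are i.i.d. with a fixed nondegenerate centered sub-Gaussian law, $N\gg T(m+\log N)$, and $d\gg\log^3N$.
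- **(ii)** The input coordinates are i.i.d. centered Gaussian, and $m\gg\log^3N$.

Here $\gg$ means that the ratio tends to infinity. The sample size assumed by Wang and Anderson implies $N\gg T(m+\log N)$. Condition (ii) also allows $N$ proportional to $d$.

**Theorem 3.** *Assume (i) or (ii). Let $d\le\gamma s$ for a fixed $\gamma<1$, let $rs\le N$, and let $s+d\le N$. The number of workers may grow. Set*

$$\theta=\frac{d\,(N-s_*)}{s_*\,(N-d)},\qquad \alpha=\Big(1-\frac ds\Big)\frac{1-\theta}{1+\theta},\qquad \rho=\frac{2\sqrt\theta}{1+\theta}.$$

*With probability $1-o(1)$, Algorithm 1 satisfies, for all $Y$, $X_0$ and $t$,*

$$\|X_t-X^{\rm LS}\|_U\le(\rho+o(1))^t\,\|X_0-X^{\rm LS}\|_U.$$

*On the same event, for a constant $C$ depending only on $\gamma$,*

$$\|X_t-G^\top\|_F\le C(\rho+o(1))^t\|X_0-X^{\rm LS}\|_F+\|X^{\rm LS}-G^\top\|_F.$$

**Remark.** The Gaussian edges give the same formula with $\theta=d/s_*$, so our rate is at least as good. In particular, $\rho$ stays bounded away from $1$ and $\rho\le2\sqrt{d/(r(s-d))}$.

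Wang and Anderson use $\alpha=1$ and let each worker draw $s$ rows independently with replacement. Then $\hat H_i$ is $N/s$ times the Gram matrix of the rows drawn. The next theorem covers this version.

**Theorem 4.** *Assume (i), fix $r$, and let $d/s\to\gamma\in(0,1)$. Put $K=\lfloor1+\sqrt{r/\gamma}\rfloor$ and suppose $N\gg s^{1+1/K}$. For sampling with replacement, with probability $1-o(1)$,*

$$\Big\|I-\frac1r\sum_{i=1}^rH^{1/2}\hat H_i^{-1}H^{1/2}\Big\|\le\Big(\sqrt{1-\gamma+\gamma/r}-\sqrt{\gamma/r}\Big)^{-2}-1+o(1).$$

**Remark.** This is the contraction factor determined by the Gaussian edges of Lodhia (2021). As $r\to\infty$ it tends to the inversion bias $\gamma/(1-\gamma)$, which is why Theorem 3 damps the step. Some limit on repetitions is necessary. A row drawn $j$ times by every worker forces the averaged matrix to have an eigenvalue at most $(1+o(1))/(j\gamma)$.

## 4 Examples

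**Incoherent frames.** Theorem 1 needs no randomness in the data.

**Corollary 1.** *Let $d\to\infty$ and $d/N\to\sin^2\psi\in(0,1)$. Suppose $\Pi_{aa}=d/N$ and $|\Pi_{ab}|\le\mu$ for $a\ne b$, where $\mu\log d\to0$. Fix $\beta=\sin^2\varphi\in(0,1)$. With probability $1-o(1)$, every eigenvalue of $M_1$ other than $0$ and $1$ is within $o(1)$ of $[\sin^2(\varphi-\psi),\sin^2(\varphi+\psi)]$.*

*Proof.* Take $k=\lceil\sqrt{\log d/\mu}\rceil$ and $\delta=1/d$. Then $k\mu\to0$ and $L/k\to0$. By (2), Theorem 1 gives the lower edge if $\varphi\ge\psi$ and the upper edge if $\varphi+\psi\le\pi/2$.

Replacing one of the projections $\Pi,S_1$ by its complement maps the eigenvalues in $(0,1)$ by $\lambda\mapsto1-\lambda$. The remaining cases therefore follow from the upper bound of Theorem 1 for the pairs $(I-\Pi,S_1)$ and $(I-\Pi,I-S_1)$, respectively. ∎

Equiangular tight frames have $\mu\le N^{-1/2}$, so their random subsets have no outliers. The proofs of Theorem 1 and Corollary 1 are unchanged over $\mathbb C$.

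**The coherence condition is sharp.** Fix $\beta\in(1/2,1)$, so that the lower Wachter edge for $d/N=1/2$ is positive. Let $h$ be a power of two and $F$ the normalized Walsh–Hadamard matrix of order $h^2$. Let $V$ be block diagonal with $\lceil h(1-\beta)^{-2h}\rceil$ copies of $2^{-1/2}\begin{bmatrix}I\\F\end{bmatrix}$. Then $\Pi_{aa}=1/2$ and $\mu=1/(2h)=O(1/\log d)$.

The matrix $F$ maps the indicator of a subgroup of size $h$ to the indicator of its annihilator (the comb of Donoho and Stark, 1989). So the range of each block contains a vector supported on $2h$ rows. With probability at least $1-e^{-h}$ the sample misses all these rows in some block, and $M_1$ is singular.

## 5 Conclusion

Uniform sampling is as good as orthogonal sketching whenever small groups of rows are nearly orthogonal and have nearly equal leverage. Random excitation provides this property, so the rows of a trajectory matrix need not be mixed. Our bounds are one-sided. Their edges are attained for Gaussian data with $T=1$ in the regimes of Wachter and Lodhia, but we have not proved attainment for every matrix. Sharp rates for heavily overlapping samples remain open, as does the case of few inputs with $N\lesssim T\log N$.

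## Appendix A. The Edge Functions

**(A1)** The function $\lambda_+$ is symmetric and nondecreasing in each argument, and $\lambda_+(\beta,\ell)\le(\sqrt\beta+\sqrt\ell)^2$. The ratio $\lambda_+(\beta,\ell)/\beta$ is nonincreasing in $\beta$, because $\sin(\varphi+\psi)/\sin\varphi=\cos\psi+\cot\varphi\sin\psi$.

**(A2)** Let $0<\ell\le\gamma\beta$ and $b=b(\ell)$. Since $\sin(\varphi-\psi)\sin(\varphi+\psi)=\sin^2\varphi-\sin^2\psi$,

$$\sqrt{\lambda_-(b,\ell)}=\frac{r(\beta-\ell)}{\sqrt{b(1-\ell)}+\sqrt{\ell(1-b)}}.$$

The denominator is at most $2\sqrt{r\beta}$. Replacing $\ell$ by $\ell'=(1+\eta)\ell$ decreases its first term. It multiplies the second by at most $1+\eta$, since $1-b=1-r\beta+(r-1)\ell$. Hence, for $0\le\eta\le c$ and constants depending only on $\gamma$,

$$\lambda_-(b(\ell'),\ell')\ge(1-C\eta)\,\lambda_-(b(\ell),\ell)\ge cr\beta.$$

**(A3)** For $0<\ell<b<1$, define $\tau\in(\ell,b)$ by $\frac\tau{1-\tau}=\sqrt{\frac{b\ell}{(1-b)(1-\ell)}}$. Then

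$$\frac{(b-\tau)(\tau-\ell)}{\tau(1-\tau)}=1-\frac{b\ell}\tau-\frac{(1-b)(1-\ell)}{1-\tau}=1-\Big(\sqrt{b\ell}+\sqrt{(1-b)(1-\ell)}\Big)^2=\lambda_-(b,\ell).$$

If $b+\ell\le1$, then $\tau\le1/2$.

## Appendix B. Proofs and auxiliary results

Let $\omega_1,\dots,\omega_N$ be independent labels with finitely many values. For vector-valued functions of the labels, write $\langle f,f'\rangle=\mathbb E f^\top f'$ and $\|f\|^2=\langle f,f\rangle$.

Every $f$ has an orthogonal decomposition $f=\sum_Jf^J$ (Efron and Stein, 1981). Here $f^J$ depends only on the labels in $J$, and its average over any one of them is zero. We say that $f$ has *degree at most $k$* if $f^J=0$ for $|J|>k$. Equivalently, $f$ is a sum of functions of at most $k$ labels each. The degree of a product is therefore at most the sum of the degrees.

The first lemma reduces spectral bounds to quadratic inequalities for functions of low degree.

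**Lemma 1.** *Let $Z$ be a random symmetric $n\times n$ matrix whose entries have degree at most $q$. Suppose $a\|f\|^2\le\langle f,Zf\rangle\le a'\|f\|^2$ for all $f$ of degree at most $qj$, and let $\log(4n/\delta)\le L\le4j$. With probability at least $1-\delta$, the spectrum of $Z$ is within $(a'-a)(L/j)^2/10$ of $[a,a']$.*

*Proof.* By continuity we may assume $a<a'$, and then rescale so that $[a,a']=[-1,1]$. Let $\mathsf P$ project onto functions of degree at most $qj$. The self-adjoint operator $\mathsf PZ\mathsf P$ has norm at most $1$.

For a constant unit vector $e$, the function $Z^ie$ has degree at most $qi$. So the Chebyshev polynomial $\mathcal T_j$ satisfies $\mathcal T_j(Z)e=\mathcal T_j(\mathsf PZ\mathsf P)e$, and this function has norm at most $1$. Summing over a basis gives $\mathbb E\operatorname{tr}\mathcal T_j(Z)^2\le n$.

Put $x=L/(4j)\le1$. An eigenvalue of modulus above $\cosh2x=1+2\sinh^2x$ makes the trace exceed $\cosh^2(2jx)\ge e^L/4$. By Markov's inequality, this has probability at most $\delta$. Finally, $\sinh^2x\le1.4x^2\le(L/j)^2/10$. ∎

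For an $\mathbb R^N$-valued function $z$, average each coordinate over *its own* label:

$$(\mathsf Ez)_a=\mathbb E[z_a\mid\omega_b,\ b\ne a],\qquad \mathsf Q=I-\mathsf E.$$

These are complementary orthogonal projections. The matrix $U$ enters the proofs of Theorems 1 and 2 only through the next lemma. Write $\ell^\pm=\ell_k^\pm$.

**Lemma 2.** *Let $z$ have degree at most $k$.*

*(a) If $\Pi z=z$, then $\|\mathsf Qz\|^2\le\ell^+\|z\|^2$.*

*(b) If $\Pi z=0$, then $\|\mathsf Ez\|^2\ge\ell^-\|z\|^2$.*

*(c) If $\|\mathsf Ez\|^2\le x\|z\|^2$ with $x\le1$, then $\|\Pi z\|^2\le\lambda_+(x,\ell^+)\|z\|^2$.*

*Proof.* On the component $z^J$, the operator $\mathsf Q$ acts as the coordinate projection $P_J$. Also $(\Pi z)^J=\Pi z^J$. For $1\le|J|\le k$,

$$\|P_J\Pi\|^2=\lambda_{\max}(\Pi_J)\le\ell^+,\qquad\|P_J(I-\Pi)\|^2=1-\lambda_{\min}(\Pi_J)\le1-\ell^-.$$

Since $P_\emptyset=0$, summing over $J$ proves (a) and (b).

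For (c), assume $\|z\|=1$ and $\Pi z\ne0$, and let $h=\Pi z/\|\Pi z\|$. Write $\|\mathsf Ez\|=\sin\varphi_0$ and $\|\mathsf Qh\|=\sin\psi_0$. Then

$$\|\Pi z\|=\langle\mathsf Ez,\mathsf Eh\rangle+\langle\mathsf Qz,\mathsf Qh\rangle\le\sin(\varphi_0+\psi_0),$$

and $\sin^2\psi_0\le\ell^+$ by (a). ∎

We also use the following inequality for a random vector $\xi$ and a random positive definite matrix $\Xi$:

$$\mathbb E\,\xi^\top\Xi\,\xi\ge(\mathbb E\xi)^\top(\mathbb E\,\Xi^{-1})^{-1}(\mathbb E\xi).\tag{3}$$

It follows by averaging $\xi^\top\Xi\xi\ge2g^\top\xi-g^\top\Xi^{-1}g$ with $g=(\mathbb E\,\Xi^{-1})^{-1}\mathbb E\xi$.

### B.1 Proof of Theorem 1

Let $f$ have degree at most $k$ and norm $1$, and put $h=Vf$. Then $\langle f,M_1f\rangle=\|S_1h\|^2$. The coordinate $(\mathsf Eh)_a$ is independent of $\omega_a$, while $(\mathsf Qh)_a$ is $\mathbf 1\{\omega_a=1\}-\beta$ times a function of the other labels. Hence

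$$\|S_1\mathsf Eh\|=\sqrt\beta\,\|\mathsf Eh\|,\qquad\|S_1\mathsf Qh\|=\sqrt{1-\beta}\,\|\mathsf Qh\|.$$

Write $\beta=\sin^2\varphi$ and $\|\mathsf Qh\|=\sin\psi_0$. The triangle inequality gives

$$\sin(\varphi-\psi_0)\le\|S_1h\|\le\sin(\varphi+\psi_0).$$

By Lemma 2(a), $\sin^2\psi_0\le\ell^+$, so $\langle f,M_1f\rangle\in[\lambda_-,\lambda_+]$. Apply Lemma 1 with $q=1$, $j=k$ and $n=d$. ∎

### B.2 Proof of Theorem 2

Put $\eta=L/k$, which is small by hypothesis. Constants depend only on $\gamma$. For $r=1$ the claim follows from Theorem 1, since $\lambda_+\le4\beta$ and $\lambda_-\ge c\beta$. Assume $r\ge2$.

**Lower bound.** Let $\ell=(1+\eta)\ell^+$, $b=b(\ell)$ and $\lambda=\lambda_-(b,\ell)$. Then $\ell<b\le1-\ell$. Take $\tau\le1/2$ from (A3). Let $P$ project $\mathbb R^r$ onto the constant vectors, and set

$$\Theta=\tau P+\ell(I-P),\qquad\kappa=\frac{b-\tau}r,\qquad\Xi_a=\kappa\Theta^{-1}+e_{\omega_a}e_{\omega_a}^\top,$$

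where $e_0=0$. Every diagonal entry of $\Theta$ equals $\beta-\kappa$. The Sherman–Morrison formula therefore gives

$$\Xi_a^{-1}=\frac\Theta\kappa-\frac{\Theta e_{\omega_a}e_{\omega_a}^\top\Theta}{\kappa\beta},\qquad \mathbb E\,\Xi_a^{-1}=\frac{\Theta(I-\Theta)}\kappa.$$

Let $f=(f_1,\dots,f_r)$ have degree at most $k$, and put $h=(Vf_1,\dots,Vf_r)$. Apply (3) to $\xi=(v_a^\top f_i)_{i\le r}$ and $\Xi_a$, conditionally on all labels except $\omega_a$. Taking expectations and summing over $a$ yields

$$\sum_i\langle f_i,M_if_i\rangle+\kappa\langle h,(\Theta^{-1}\otimes I)h\rangle\ge\kappa\big\langle\mathsf Eh,(\Theta^{-1}(I-\Theta)^{-1}\otimes I)\mathsf Eh\big\rangle.$$

Diagonalize $\Theta$ and apply Lemma 2(a) to each of the $r$ resulting components of $h$. We obtain

$$\sum_i\langle f_i,M_if_i\rangle\ge\langle f,(\Gamma\otimes I)f\rangle,\qquad\Gamma=\kappa(\Theta-\ell^+I)\Theta^{-1}(I-\Theta)^{-1}.\tag{4}$$

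By (A3), the eigenvalue of $\Gamma$ on constant vectors is at least $\lambda/r$, and $\lambda\le2r\kappa$. The other eigenvalue is at least $\kappa\eta/2$. Since $\lambda\ge cr\beta$ by (A2), we have $\Gamma\succeq c\eta\beta I$.

In the other direction, $\|S_ih_i\|\le\sqrt\beta\|\mathsf Eh_i\|+\|\mathsf Qh_i\|\le2\sqrt\beta\|f_i\|$. Together with (4), this shows that

$$Z=\operatorname{diag}(M_1,\dots,M_r)-\Gamma\otimes I$$

satisfies the hypothesis of Lemma 1 with $q=1$, $j=k$ and $[a,a']=[0,4\beta]$. Its order is $rd\le N$, because $d/N\le\ell^+\le\beta$. So with probability at least $1-\delta/2$ we have $Z\succeq-\beta\eta^2I$, and hence

$$\operatorname{diag}(M_1,\dots,M_r)\succeq(1-C\eta)\,\Gamma\otimes I\succ0.$$

Invert this inequality and evaluate it at $(g,\dots,g)$ for $g\in\mathbb R^d$:

$$\sum_ig^\top M_i^{-1}g\le\frac{r^2|g|^2}{(1-C\eta)\lambda}.$$

Thus $M_*\succeq(1-C\eta)\lambda I$. By (A2) we may replace $\ell$ by $\ell^+$, at the cost of enlarging $C$.

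**Upper bound.** Now let $b=b(\ell^-)\ge(1-\gamma)r\beta$ and $\Lambda=\lambda_+(b,\ell^+)$. For an $\mathbb R^N$-valued function $w$ of degree at most $k-1$, put

$$w_i=S_iw,\qquad z=\sum_iw_i,\qquad w_i^\circ=w_i-z/r,\qquad \Delta^2=\sum_i\|\Pi w_i^\circ\|^2.$$

These functions have degree at most $k$. Suppose first that $\|z\|=1$. The $w_i$ have disjoint supports, so $\sum_i\|w_i\|^2=1$ and $\sum_i\|w_i^\circ\|^2=1-1/r$.

Conditional Cauchy–Schwarz gives $\|\mathsf Ew_i\|^2\le\beta\|w_i\|^2$. By Lemma 2(c) and (A1), it follows that

$$\Delta^2\le\sum_i\|\Pi w_i\|^2\le4\beta.\tag{5}$$

Apply Lemma 2(b) to each $(I-\Pi)w_i^\circ$. The triangle inequality in the direct sum over $i$ gives

$$\Big(\sum_i\|\mathsf Ew_i^\circ\|^2\Big)^{1/2}\ge\sqrt{\ell^-}\big(\sqrt{1-1/r}-\Delta\big)-\Delta\ge\sqrt{\ell^-(1-1/r)}-2\Delta.$$

Since $\ell^-\le\beta$, this implies $\sum_i\|\mathsf Ew_i^\circ\|^2\ge\ell^-(1-1/r)-4\sqrt\beta\,\Delta$. Therefore

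$$\|\mathsf Ez\|^2=r\sum_i\big(\|\mathsf Ew_i\|^2-\|\mathsf Ew_i^\circ\|^2\big)\le b+4r\sqrt\beta\,\Delta\le b\Big(1+\eta+\frac{C_1\Delta^2}{\eta\beta}\Big),$$

with $C_1=4/(1-\gamma)^2$. Lemma 2(c), (A1) and homogeneity now give, for every such $w$,

$$\frac{\|\Pi z\|^2}\Lambda-\frac{C_1\Delta^2}{\eta\beta}\le(1+\eta)\|z\|^2\le(1+\eta)\|w\|^2.\tag{6}$$

The left side is $\langle w,Zw\rangle$, where the symmetric matrix $Z$ is defined pointwise by

$$w^\top Zw=\frac{|\Pi z|^2}\Lambda-\frac{C_1}{\eta\beta}\sum_i|\Pi w_i^\circ|^2.$$

Each entry of $Z$ depends on at most two labels. By (5), $\langle w,Zw\rangle\ge-(4C_1/\eta)\|w\|^2$. Apply Lemma 1 with $q=2$ and $j=\lfloor(k-1)/2\rfloor\ge k/4$. The interval has length $O(1/\eta)$, so with probability at least $1-\delta/2$ we have $Z\preceq(1+C\eta)I$.

On this event and the event of the lower bound, fix $g\in\mathbb R^d$ and take $w=\sum_iS_iVM_i^{-1}g$. Then $\Pi w_i=Vg$ for every $i$. Hence $\Pi w_i^\circ=0$ and $|\Pi z|^2=r^2|g|^2$, while $|w|^2=r^2g^\top M_*^{-1}g$. So $|g|^2\le(1+C\eta)\Lambda\,g^\top M_*^{-1}g$, as required. ∎

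### B.3 Proof of Theorem 3

**Lemma 3.** *Assume (i) or (ii), and $d\le\gamma N$. There is a sequence $k\gg\log N$ such that, with probability $1-o(1)$, we have $\ell_k^\pm=(1+o(1))d/N$ and the condition number of $U$ is bounded in terms of $\gamma$.*

*Proof.* Scale the inputs to unit variance.

*Case (i).* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). With probability at least $1-2e^{-x}$, a quadratic form in the inputs with matrix $W$ is within $C(\|W\|_F\sqrt x+\|W\|x)$ of its mean.

Each entry of $UU^\top$ is such a form, with $\|W\|\le1$ and $\|W\|_F^2\le d$. Also $\mathbb EUU^\top=dI$. By a union bound, all entries of $UU^\top-dI$ are $O(\sqrt{d\log N})$. Choose $\log N\ll k\ll\sqrt{d/\log N}$. Then $\|(UU^\top)_J/d-I\|=o(1)$ uniformly over $|J|\le k$. Since $\Pi=UH^{-1}U^\top$, it remains to show that $\|H/N-I\|=o(1)$.

Extend the inputs by zero and let $H'=\sum_{t\in\mathbb Z}\bar u_t\bar u_t^\top$. This matrix is block Toeplitz, with blocks $R_j=\sum_tu_tu_{t-j}^\top$, so

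$$\|H'-\bar NI\|\le\sup_\vartheta\Big\|\sum_{|j|<T}(R_j-\mathbb ER_j)e^{\mathrm ij\vartheta}\Big\|.$$

Evaluating the sum at a fixed angle and a unit vector in $\mathbb C^m$ gives a centered quadratic form with $\|W\|\le2T$ and $\|W\|_F^2\le2T\bar N$. Up to a constant factor, it suffices to check a net of $e^{Cm}$ vectors. By Bernstein's inequality for trigonometric polynomials, $O(T)$ angles also suffice. Taking $x=C(m+\log N)$ gives

$$\|H'-\bar NI\|\le C\big(\sqrt{\bar NTx}+Tx\big)=o(N).$$

The difference $H'-H$ comes from two boundary blocks of rows. Each is a submatrix of the convolution operator formed from the first, or the last, $T-1$ inputs. Its squared norm is at most $\sup_\vartheta|\sum_tu_te^{\mathrm it\vartheta}|^2$, with the sum over those inputs. At a fixed angle this form has mean at most $mT$, with $\|W\|\le T$ and $\|W\|_F^2\le mT^2$. The same argument bounds the supremum by $CTx=o(N)$. Finally, $\bar N/N\to1$.

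*Case (ii).* By passing to subsequences, assume $d/N\to\ell$. If $\ell=0$, case (i) applies, so let $\ell>0$.

We use two results of Bandeira, Boedihardjo and van Handel (2023, Section 2). Let $Z=\sum_jg_jZ_j$ be symmetric of order $n$, with independent standard Gaussians $g_j$. Let $Z_{\rm free}$ be obtained by replacing the $g_j$ by free semicircular variables, and let $\mathbb E_{\rm free}$ be the partial trace over these variables. Put $\sigma^2=\|\mathbb EZ^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$.

- With probability at least $1-1/n$, the spectrum of $Z$ is within $C\sqrt{\sigma v}\log^{3/4}n$ of that of $Z_{\rm free}$.
- For smooth compactly supported $\chi$, we have $\|\mathbb E\chi(Z)-\mathbb E_{\rm free}\chi(Z_{\rm free})\|\le C_\chi\sigma^2v^2$.

Take $Z=N^{-1/2}\begin{bmatrix}0&U\\U^\top&0\end{bmatrix}$. Then $\sigma=1$, and $v^2\le2T/N\le2/m$ because each input occurs at most $T$ times in $U$.

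The map $W\mapsto\mathbb EZWZ$ sends $\operatorname{diag}(aI,a'I)$ to $\operatorname{diag}(a'(d/N)I,aI)$, exactly as it would if $U$ had independent entries. This map determines the matrix moments of $Z_{\rm free}$. They are therefore scalar on each diagonal block and given by the Marchenko–Pastur law. In particular, the nonzero spectrum of $Z_{\rm free}$ is $\pm[1-\sqrt{d/N},1+\sqrt{d/N}]$, and it has mass $d/N$ in the upper block.

Fix a smooth compactly supported $\chi$ that vanishes near $0$ and equals $1$ near $\pm[1-\sqrt\ell,1+\sqrt\ell]$. With probability $1-o(1)$, the upper block of $\chi(Z)$ is the projection onto the range of $U$. The expectation of this block is within $O(1/m)$ of $(d/N)I$ in spectral norm.

The matrix $U$ has full rank almost surely. Indeed, unit impulses in channel $j$ at time $jT$, for $1\le j\le m$, make its first $d$ rows a permutation matrix, so that minor is a nonzero polynomial. The projection is thus $\Pi$, and the condition number of $U$ is bounded.

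Finally, $\|\chi(Z)-\chi(Z')\|_F\le\|\chi'\|_\infty\|Z-Z'\|_F$, so each entry of $\chi(Z)$ is $O(v)$-Lipschitz in the inputs. By Gaussian concentration, all entries are within $O(\sqrt{\log N/m})$ of their means. Any $k$ with $\log N\ll k\ll\sqrt{m/\log N}$ works. ∎

To prove Theorem 3, condition on the event of Lemma 3 and apply Theorem 2 with $\delta=1/N$ and a slightly larger $\gamma$. By (A1) and (A2), uniformly in $r$,

$$(1-o(1))\lambda_-I\preceq M_*\preceq(1+o(1))\lambda_+I,\qquad\lambda_\pm=\lambda_\pm(s_*/N,d/N).$$

Since $d<s_*\le N-d$, we have $\lambda_\pm=a(1\pm\sqrt\theta)^2$ with $a=s_*(N-d)/N^2$. Moreover $a(1-\theta)=r(s-d)/N$, so $\alpha r\beta/\lambda_\pm=1\mp\rho$. Therefore $\|I-\alpha r\beta M_*^{-1}\|\le\rho+o(1)$, which proves the first bound. The second follows from the bound on the condition number and the triangle inequality. ∎

### B.4 Proof of Theorem 4

Condition on the event of Lemma 3. Put $\hat M_i=H^{-1/2}\hat H_iH^{-1/2}$ and $x=\sqrt{\gamma/r}$, and fix a small $\zeta>0$. Let $n_a$ be the total number of times row $a$ is drawn.

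The expected number of draws involved in a repetition is at most $(rs)^2/N=o(s)$. Also $\mathbb P(\max_an_a>K)\le(rs)^{K+1}/N^K=o(1)$. We use the following coupling twice. Two tuples of disjoint random sets whose laws are invariant under row permutations can be coupled so that they are nested whenever their sizes are ordered.

**Largest eigenvalue.** With probability $1-o(1)$, each worker draws $(1-o(1))s$ rows with $n_a=1$. Couple these sets to contain the samples of Algorithm 1 with $\beta=(1-\zeta)s/N$. Then $\hat M_i\succeq(N/s)M_i$. Since $s/N\to0$, Theorem 2 gives

$$\frac1r\sum_i\hat M_i^{-1}\preceq\Big[\big(\sqrt{1-\zeta-\gamma+x^2}-x\big)^{-2}+o(1)\Big]I.\tag{7}$$

**Smallest eigenvalue.** Let $\nu_a$ be i.i.d., equal to $1$ with probability $(1+\zeta)rs/N$, to $K$ with probability $\zeta^2rs/N$, and to $0$ otherwise. We can couple so that $n_a\le\nu_a$ for all $a$ with probability $1-o(1)$.

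Put $R=1+1/x+\zeta\ge K+\zeta$ and

$$\epsilon=\mathbb E\frac{\nu_a}{R-\nu_a}\le\frac{rs}N\big((1+\zeta)x+K\zeta\big).$$

Then $\mathbb E(R-\nu_a)^{-1}=(1+\epsilon)/R$. Let $f$ be a function of the $\nu_a$ with degree at most $k$ and norm $1$. Apply (3) conditionally with $\xi=v_a^\top f$ and $\Xi=R-\nu_a$, sum over $a$, and use Lemma 2(a):

$$\Big\langle f,\sum_a\nu_av_av_a^\top f\Big\rangle\le R-\frac{R(1-\ell^+)}{1+\epsilon}\le R(\ell^++\epsilon)\le\frac{rs}N\big((1+x)^2+O(\zeta)+o(1)\big).$$

By Lemma 1, with probability $1-o(1)$,

$$\frac1r\sum_i\hat M_i=\frac N{rs}\sum_an_av_av_a^\top\preceq\big((1+x)^2+O(\zeta)+o(1)\big)I.$$

Operator convexity of the inverse then gives

$$\frac1r\sum_i\hat M_i^{-1}\succeq\big(1-2x-O(\zeta)-o(1)\big)I.\tag{8}$$

Let $\zeta\to0$ in (7) and (8). The deviation from $1$ allowed by (7) is the larger one, because $(\sqrt{1-\gamma+x^2}-x)^{-2}\ge(1-x)^{-2}\ge1+2x$. This proves the theorem. ∎
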